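# Admissible Score Tests Can Waste Almost All of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether choosing a convex function to combine score statistics only decides where the power goes. We work in the Gaussian shift experiment, at a fixed level below 1/2. For a fixed number $k$ of scores, every test with a convex acceptance region is admissible. We show that this guarantee breaks down as $k$ grows.

Whenever $k^{1/10}\rho_k\to\infty$, we construct norms whose tests maximize a weighted average power and yet are matched by the $\chi^2$ test applied to a fraction $\rho_k$ of the data. The match holds up to $o(1)$, uniformly over all alternatives. No convex test can be matched with a fraction $o(k^{-1/3})$.

For sums of an even convex function of polynomial growth, we compute the critical fraction exactly. It is below one unless the function is quadratic. With infinitely many scores, we construct limits of convex tests that are strictly less powerful, against every alternative, than another test of the same size.

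## 1. Introduction

A specification test against a large class of alternatives must merge many pieces of evidence into one number. Each direction of departure supplies a score statistic. The investigator may add their squares, take their maximum, or use some other norm. No choice is best against every alternative, so the choice is usually treated as a matter of priorities. Power given up in some directions is presumed to come back in others.

Bickel, Ritov and Stoker (1998, 2006) built a theory of semiparametric testing on this view. They approximate the alternatives by a sieve, compute efficient scores, and leave the manner of combining them to the user. The Euclidean norm has no special status. With a fixed number of normal scores this view has a firm basis, since the admissible tests are exactly those with convex acceptance regions (Birnbaum (1955), Stein (1956)). But the dimension of a sieve grows. We ask whether convexity then still ensures that nothing is wasted. We give three negative answers, all in the Gaussian shift experiment.

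1. **The waste can be almost total.** For any $R_k=o(k^{3/10})$ there are norms of $k$ scores whose tests have asymptotically no power against any shift of length at most $R_k$. The $\chi^2$ test detects every shift much longer than $k^{1/4}$. It therefore does as well everywhere, up to $o(1)$, with a vanishing fraction of the data. The wasteful tests even maximize a weighted average power.

2. **Familiar statistics waste a fixed fraction.** For sums $\sum f(X_j)$, with $f$ even, convex and of polynomial growth, we find exactly how much of the data is needed to match the whole power function. Only the quadratic needs all of it. This covers every $\ell_p$ norm with $1\le p<\infty$.

3. **With infinitely many scores, admissibility itself fails.** We combine sums of a convex $f$ of polynomial growth over rapidly growing blocks. The resulting test is a limit of admissible sieve tests. It is admissible if and only if $f$ is a polynomial of degree at most two.

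The literature on the power of omnibus tests has mostly studied its allocation. Janssen (2000) shows that any test has appreciable local power in only finitely many orthogonal directions. Bierens and Ploberger (1997) justify integrated conditional moment tests by admissibility, and Andrews and Ploberger (1994) use weighted average power as the criterion.

The work closest to ours concerns growing dimension. Following Fan, Liao and Yao (2015), Kock and Preinerstorfer (2019) show that tests can be made consistent against additional alternatives at no asymptotic cost. This applies to the $\chi^2$ test as well, and it implies no saving of data. Kock and Preinerstorfer (2023) compare $\ell_p$ tests by their sets of consistency, and Pinelis (2010) computes their relative efficiencies along given directions. Our comparisons involve all competing tests and all alternatives at once. We know of no earlier example of the kind in item 1 or item 3.

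Section 2 sets out the framework, and Section 3 explains the ideas informally. Section 4 contains the main result on norms. Section 5 treats sums, and Section 6 treats infinitely many scores. Section 7 lists what remains open. The technical lemmas are proved in the Appendix.

## 2. The Framework and Two Examples

Let $Z_1,Z_2,\ldots$ be independent standard normal variables. We observe
$$X=h+Z$$
and test $h=0$. In the *sieve experiment*, $h\in\mathbf R^k$. In the *limit experiment*, $h\in\ell_2$.

Write $X(h)=\sum h_jX_j$, so that $dP_h/dP_0=\exp(X(h)-|h|^2/2)$. A test $\varphi$ takes values in $[0,1]$. Its power function $\beta_\varphi(h)=E_h\varphi$ is continuous and determines $\varphi$ almost surely. We fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. Constants $C$ may change from line to line.

**Example 2.1 (Efficient Scores).** *In a regular semiparametric model, take orthonormal directions orthogonal to the tangent space of the hypothesis. Under contiguous alternatives, their score statistics converge in law to $h+Z$. Computing them from a fraction $\rho$ of the sample replaces $h$ by $\sqrt\rho\,h$.*

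**Example 2.2 (Omitting a Regressor).** *Let $Y=m(U,V)+\varepsilon$ with standard normal errors. Suppose that $m$ is constant on the cells of a $K\times L$ grid, with equal numbers of observations per cell. The hypothesis is that $m$ does not depend on $V$. Orthonormal contrasts of the cell means within the $U$ blocks form exactly the sieve experiment, with $k=K(L-1)$. Keeping a fraction $\rho$ of each cell again replaces $h$ by $\sqrt\rho\,h$.*

A test is *at least as good* as another if it has no larger size and no smaller power at any $h\neq0$. A test is *admissible* if no different test is at least as good. A *convex test* is a nonrandomized test on $\mathbf R^k$ with a closed convex acceptance region. The classical theorem says that convex tests are admissible, and that for any test on $\mathbf R^k$ some convex test is at least as good (Birnbaum (1955), Stein (1956), Matthes and Truax (1967)).

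The examples suggest a way to measure waste.

**Definition 2.3.** *Let $\varphi_k$ be tests on $\mathbf R^k$ with sizes tending to $\alpha$. They are* matched with fraction $\rho_k$ *if there are tests $\psi_k$ with $\limsup\beta_{\psi_k}(0)\le\alpha$ and*
$$\limsup_{k\to\infty}\ \sup_{h\in\mathbf R^k}\left[\beta_{\varphi_k}(h)-\beta_{\psi_k}(\sqrt{\rho_k}\,h)\right]\le0 .$$
*Their* efficiency *is the infimum of the constants $\rho$ with which they are matched.*

This definition involves no priorities among alternatives, since one competitor must serve for all of them.

## 3. Some Heuristics

Stein's proof of admissibility sends $h$ to infinity with $k$ fixed. It shows that any competitor loses somewhere, but it finds the loss where both powers are nearly one. It gives no lower bound on the size of the loss.

To be wasteful, a convex statistic needs large null fluctuations that moderate shifts cannot move. Spectral statistics have this feature. Map $X$ by a random linear map to a $d\times d$ symmetric matrix, and scale the largest eigenvalue to be of order $d$. Its null spread is of order $d^{1/3}$.

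A shift can act in two ways. It can inflate the whole spectrum, which moves the statistic by about $d|h|^2/k$. Or it can create an outlying eigenvalue, which needs $|h|^2$ of order $d$, as in Baik, Ben Arous and Péché (2005). The two thresholds agree when $d=k^{3/5}$. Neither effect is then visible for $|h|^2\ll k^{3/5}$. The difficulty is to prove this for all $h$ at once, and we do so for a smoothed eigenvalue.

Sums waste data for a different reason. Statistics $k^{-1/2}\sum q(X_j)$ behave like new normal observations, but shifts move their means only within a cone. For alternatives in a cone, convexity does not ensure admissibility (Eaton (1970)). Sections 5 and 6 exploit this, first approximately and then exactly.

## 4. Tests Based on General Norms

### 4.1. Norms with Efficiency Zero

**Theorem 4.1.** *Let $R_k=o(k^{3/10})$. For all large $k$ there is a norm $\|\cdot\|$ on $\mathbf R^k$ such that the test $\varphi_k=1(\|X\|>1)$ has size $\alpha$, and*
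$$\sup_{|h|\le R_k}\beta_{\varphi_k}(h)\to\alpha .$$
*Moreover, for some compactly supported probability $\pi_k$, the test $\varphi_k$ maximizes $\int\beta_\varphi\,d\pi_k$ among all tests of size $\alpha$.*

A norm is a supremum of linear functions of the scores. These tests are therefore of the union-intersection form considered by Bickel, Ritov and Stoker.

**Corollary 4.2.** *If $k^{1/10}\rho_k\to\infty$, the norms can be chosen so that the size $\alpha$ $\chi^2$ test matches $\varphi_k$ with fraction $\rho_k$.*

*Proof.* Take $R_k^2=k^{11/20}\rho_k^{-1/2}$. Then $R_k=o(k^{3/10})$ and $\rho_kR_k^2/\sqrt k\to\infty$. The $\chi^2$ test has power at least $\alpha$ everywhere. By Chebyshev's inequality, its power at $\sqrt{\rho_k}h$ tends to one uniformly over $|h|\ge R_k$. □

On the sphere $|h|=R_k$, the test using the small sample has power tending to one. The test using the full sample has limiting power at most $\alpha$ there.

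We turn to the construction. Choose integers $d=d_k$ with
$$d\ge2\sqrt k,\qquad R_k^2=o(d),\qquad d=o(k^{3/5}).\tag{4.1}$$
Let $\mathcal M$ be the space of symmetric $d\times d$ matrices of trace zero. Give it the inner product $\langle y,y'\rangle=\operatorname{tr}(yy')$, with norm $|y|$. Let $\theta$ be uniform on the unit sphere of $\mathbf R^d$, and let $\epsilon$ be an independent random sign. Define
$$V=\epsilon\sqrt d\,(\theta\theta^{\mathsf T}-I/d),\qquad \Lambda(y)=\log E_Ve^{\langle V,y\rangle}.$$
Then $|V|^2\le d$. The function $\Lambda$ is even and convex, vanishes at zero, and is positive elsewhere.

Let $G_1,\ldots,G_k$ be independent standard Gaussian vectors in $\mathcal M$, and put
$$Ax=k^{-1/2}\sum_{j=1}^kx_jG_j,\qquad T(x)=\Lambda(Ax).\tag{4.2}$$
The map $A$ will be drawn once and then fixed. Finally, define
$$p(v|y)=e^{\langle v,y\rangle-\Lambda(y)},\qquad \bar p(v)=E_Z\left[1(|Z|^2\le2k)\,p(v|AZ)\right].$$

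The proof needs three lemmas.

**Lemma 4.3.** *If $\|y\|_{\rm op}\le\sqrt d/4$, then $\Lambda(y)\le2|y|^2/d$. With probability tending to one, $A$ is injective and*
$$|Ah|\le Cdk^{-1/2}|h|,\qquad \|Ah\|_{\rm op}\le C|h|\qquad\text{for all }h.\tag{4.3}$$

**Lemma 4.4.** $E_AE_V\,\bar p(V)^2\le2\exp(32d^2/k)$.

**Lemma 4.5.** *If $\delta_k=o(d^{1/3})$, then $\sup_tP_Z[|T(Z)-t|\le\delta_k]\to0$ in probability with respect to $A$.*

*Proof of Theorem 4.1.* By (4.1), $4\le d^2/k=o(d^{1/3})$. Put $\delta_k=(d^2/k)^{1/2}d^{1/6}$. Then $d^2/k=o(\delta_k)$ and $\delta_k=o(d^{1/3})$.

By the lemmas and Markov's inequality, we can fix injective maps $A$, for all large $k$, with three properties:

- the bounds (4.3) hold;
- $E_V\bar p(V)^2\le4\exp(32d^2/k)$;
- the supremum in Lemma 4.5 tends to zero.

Let $|h|\le R_k$. Then $\|2Ah\|_{\rm op}=o(\sqrt d)$, so Lemma 4.3 gives $\Lambda(2Ah)\le CdR_k^2/k\le Cd^2/k$. By the definition of $p$ and the Cauchy-Schwarz inequality,
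$$\begin{aligned}
E_Z\left[1(|Z|^2\le2k)\,e^{T(Z+h)-T(Z)}\right]&=E_V\left[\bar p(V)e^{\langle V,Ah\rangle}\right]\\
&\le\left(E_V\bar p(V)^2\right)^{1/2}e^{\Lambda(2Ah)/2}\le e^{Cd^2/k}.
\end{aligned}\tag{4.4}$$
The function $\bar p$ does not involve $h$, so (4.4) holds throughout the ball.

The statistic $T$ increases strictly along rays, so $T(Z)$ has no atoms. Choose $c>0$ with $P[T(Z)>c]=\alpha$. Markov's inequality and (4.4) give
$$P[T(Z+h)>c]\le P[T(Z)>c-\delta_k]+P[|Z|^2>2k]+e^{Cd^2/k-\delta_k}.$$
The right side tends to $\alpha$ and is free of $h$.

The set $\{T\le c\}$ is symmetric, convex and compact, and has zero in its interior. It is therefore the unit ball of a norm.

Lastly, $e^{T(x)}=E_Ve^{\langle A^*V,x\rangle}$. This is proportional to the likelihood ratio of $\int P_h\,\pi_k(dh)$, where $\pi_k$ is the law of $A^*V$ reweighted by $e^{|h|^2/2}$. The Neyman-Pearson lemma gives the final assertion. □

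### 4.2. A Limit to the Waste

The loss in Theorem 4.1 is polynomial in $k$. The next result bounds the possible exponents.

**Theorem 4.6.** *Let $\varphi_k$ be any convex tests of size $\alpha$. There are shifts $h_k$ with $|h_k|\le C_\alpha k^{1/3}$ and $\liminf\beta_{\varphi_k}(h_k)\ge1/2$. The tests cannot be matched with a fraction $\rho_k=o(k^{-1/3})$.*

*Proof.* Let $\mathcal C$ be the acceptance region. Since $\alpha<1/2$, zero is an interior point. Let $r$ be its distance to the boundary. A supporting hyperplane at the nearest boundary point shows that some shift of length $r$ has power at least $1/2$.

Suppose that $r\ge2z$. By convexity, $\mathcal C$ contains the $z$-neighborhood of $(1-z/r)\mathcal C$. Since $P_0(\mathcal C)=\Phi(z)$, the Gaussian isoperimetric inequality gives $P_0((1-z/r)\mathcal C)\le1/2$. Hence the average power against $h\sim\mathcal N(0,\tau I)$ is at least $1/2$, where
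$$\tau=(1-z/r)^{-2}-1\le6z/r .$$

For the first assertion, use the single shift if $r\le k^{1/3}$. Otherwise use the Gaussian prior, under which $|h|^2\le12zk^{2/3}$ with probability tending to one.

For the second assertion, split at $r=k^{1/6}$. Below this value, $\sqrt{\rho_k}\,r\to0$. Above it, the Kullback-Leibler divergence of $\mathcal N(0,(1+\rho_k\tau)I)$ from $P_0$ is at most $k\rho_k^2\tau^2/4\to0$. In both cases every competitor has average power at most $\alpha+o(1)$. □

## 5. Statistics of $\chi^2$ Type

For a real function $q$, write
$$S_k(q)=k^{-1/2}\sum_{j=1}^kq(X_j),\qquad \|q\|_0^2=Eq(Z_1)^2 .$$
We make the following assumptions on $f$.

[A1] $f$ is convex and of polynomial growth, with $Ef(Z_1)=0$ and $\|f\|_0=1$.

[A2] $f$ is even.

Put $u(s)=Ef(Z_1+s)$. Under both assumptions, $u(s)/s^2$ extends to a positive continuous function. Let $e(f)$ be the efficiency of the tests $1(S_k(f)>z)$. Define
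$$J(\rho)=\sup_\nu\frac{\int u\,d\nu}{\left[\iint(\cosh(\rho st)-1)\,\nu(ds)\nu(dt)\right]^{1/2}},\tag{5.1}$$
where $\nu$ ranges over nonzero, finitely supported, positive measures on $(0,\infty)$. This kernel and the product priors used below come from the minimax theory of Ingster and Suslina (2003).

**Theorem 5.1.** *Under [A1] and [A2],*
$$e(f)=\sup\{\rho>0:J(\rho)>1\}.$$
*This number is positive. It equals one if $f$ is quadratic, and is less than one otherwise.*

We isolate three steps. The first supplies a direction of improvement, and will be used again in Section 6.

**Lemma 5.2.** *Suppose that [A1] holds and that $f$ is not a polynomial of degree at most two. Then there is a finite sum*
$$g(x)=\sum_lw_le^{s_lx-s_l^2/2}$$
*with $Ef(Z_1)g(Z_1)<0$ and the following property. The function $W(t)=Eg(Z_1+t)=\sum_lw_le^{s_lt}$ satisfies $W(0)=0$ and $W(t)\ge\epsilon_0(\cosh t-1)$ for some $\epsilon_0>0$.*

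Call $q$ *tame* if $Eq(Z_1)=0$ and $|q(x+s)-q(x)|\le C|s|e^{C(|x|+|s|)}$. Both $f$ and $g$ are tame. Let
$$H_k=\{h:\ |h|^2\le k^{0.7},\ \max_j|h_j|\le(\log k)^{2/3}\}.$$

**Lemma 5.3.** *(a) If $q$ is tame and $\|q\|_0=1$, then uniformly on $H_k$,*
$$P_h[S_k(q)>z]=\Phi\Big(k^{-1/2}\sum_jEq(Z_1+h_j)-z\Big)+o(1).$$
*(b) Assume [A1] and [A2], and let $\rho\le1$. Then $e(f)\le\rho$ if some tame $q$ satisfies*
$$\|q\|_0\le1,\qquad Eq(Z_1+\sqrt\rho\,s)\ge u(s)\quad\text{for all }s.\tag{5.2}$$

**Lemma 5.4.** *Under [A1] and [A2], if $J(\rho)<1$ then some tame $q$ satisfies (5.2).*

*Proof of Theorem 5.1.* The denominator in (5.1) is $\|q_\nu\|_0$, where
$$q_\nu(x)=\int\left(e^{-\rho s^2/2}\cosh(\sqrt\rho\,sx)-1\right)\nu(ds).$$
At $\rho=1$ the numerator is $Ef(Z_1)q_\nu(Z_1)$, so $J(1)\le1$. A point mass tending to zero gives
$$J(\rho)\ge u''(0)/(\sqrt2\rho).\tag{5.3}$$
The power series of $\cosh$ shows that $\rho J(\rho)$ is nonincreasing. Thus the supremum $\rho_*$ in the theorem lies in $(0,1]$, with $J>1$ below it and $J<1$ above it. Since trivially $e(f)\le1$, Lemmas 5.3 and 5.4 give $e(f)\le\rho_*$.

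Let $\rho<\rho_*$, and choose $\nu$ with $\int u\,d\nu>\|q_\nu\|_0$. Draw the $h_j$ independently. Give each of the values $\pm s$ probability $\nu\{s\}/(2\sqrt k)$, and put the remaining mass at zero.

With probability tending to one, $h\in H_k$. Also $k^{-1/2}\sum u(h_j)\to\int u\,d\nu$ in probability. So the average power of our test tends to $\Phi(\int u\,d\nu-z)$.

The law of $Z+\sqrt\rho\,h$ has likelihood ratio $\prod_j(1+k^{-1/2}q_\nu(X_j))$. Under $P_0$, its logarithm converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$, with $\sigma=\|q_\nu\|_0$. By the Neyman-Pearson lemma, every competitor has average power at most $\Phi(\sigma-z)+o(1)$. Hence $e(f)\ge\rho_*$.

For quadratic $f$ we have $u''(0)=\sqrt2$, and (5.3) gives $e(f)=1$. Otherwise take $g$ from Lemma 5.2, and choose $\epsilon>0$ so small that $\gamma=\|f+\epsilon g\|_0<1$. For $\rho<1$ close to one,
$$u(\sqrt\rho\,s)+\epsilon W(\sqrt\rho\,s)\ge\gamma u(s)\qquad\text{for all }s .$$
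Indeed, outside a fixed compact set this holds for all $\rho\in[1/2,1]$, by the exponential growth of $W$. On that set, $u(\sqrt\rho s)/u(s)\to1$ uniformly as $\rho\to1$. So $(f+\epsilon g)/\gamma$ satisfies (5.2), and $e(f)<1$. □

**Example 5.5 (Absolute Values).** *Let $f$ be the standardized absolute value. Then $u(s)\le u''(0)s^2/2$, and the bound $\cosh t-1\ge t^2/2$ gives equality in (5.3). Thus $e(f)=(\pi-2)^{-1/2}\approx0.936$. This is also the efficiency relative to the $\chi^2$ test in dense directions; compare Pinelis (2010).*

## 6. Admissibility in the Limit Experiment

We now take $h\in\ell_2$ and allow no error terms.

### 6.1. What Remains of the Classical Theorem

The following proposition adapts the arguments of Stein and of Matthes and Truax.

**Proposition 6.1.** *(a) A test with acceptance region $\bigcap_{i\ge1}\{X(a_i)\le c_i\}$, where $a_i\in\ell_2$, is admissible.*

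*(b) Every admissible test is nonrandomized, and is an $L_1(P_0)$ limit of convex tests based on finitely many coordinates.*

Part (a) covers the supremum of a separable score process, and the norm of a score process with values in a Hilbert space. So the limits of the usual Kolmogorov-Smirnov and Cramér-von Mises tests are admissible. A full extension of the classical theorem would be the converse of (b). That converse is false.

### 6.2. Inadmissible Limits of Convex Tests

Divide the coordinates into consecutive blocks $I_1,I_2,\ldots$ of sizes $k_b\to\infty$. For $f$ satisfying [A1], put
$$N_b=k_b^{-1/2}\sum_{j\in I_b}f(X_j),\qquad T_b=\sum_{i\le b}2^{-i}N_i,\qquad T=\lim_bT_b .$$
This statistic combines sums of $\chi^2$ type over all levels of a sieve. The limit exists almost surely. It has no atoms, because the central limit theorem makes the largest atom of $N_b$ tend to zero.

Let $\varphi=1(T>c)$ have size $\alpha$. Chebyshev's inequality gives $|c|\le\alpha^{-1/2}$. The admissible convex tests $1(T_b>c)$ converge to $\varphi$ almost surely.

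**Theorem 6.2.** *Assume [A1].*

*(a) If $f$ is a polynomial of degree at most two, then $\varphi$ is admissible.*

*(b) Otherwise there are numbers $k_b^0$, depending only on $f$ and $\alpha$, with the following property. If $k_b\ge k_b^0$ for every $b$, then some test of size $\alpha$ has strictly greater power than $\varphi$ at every $h\ne0$.*

Part (a) is proved in the Appendix. For (b), we use the first block to move rejection probability into the acceptance region in a way that raises the power. The classical theorem forbids doing this exactly, so a small remainder is left on the wrong side. Each later block removes the remainder of the block before it.

Take $g,w_l,s_l$ and $W$ from Lemma 5.2, and write $L_l(y)=e^{s_ly-s_l^2/2}$. For bounded $\psi$ on $\mathbf R^k$, define
$$\mathcal K\psi(x)=k^{-1/2}\sum_{j=1}^k\sum_lw_lL_l(x_j)\,\psi(x-s_l\mathbf 1_j),$$
where $\mathbf 1_j$ is the $j$-th unit vector. A change of variables gives
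$$E_h\mathcal K\psi=\Big(k^{-1/2}\sum_jW(h_j)\Big)E_h\psi .\tag{6.1}$$
Thus, for $\psi\ge0$, adding $\mathcal K\psi$ preserves size and lowers no power.

Put $S=(S_k(f),S_k(g))$ and $v=(Ef(Z_1)g(Z_1),\|g\|_0^2)$. Note that $v_1<0$. For functions on $\mathbf R^2$, define
$$\mathcal K_\infty\Psi(y)=y_2\Psi(y)-v\cdot\nabla\Psi(y).$$

**Lemma 6.3.** *There are functions $\chi_k:\mathbf R^k\to[0,1]$, with $P_0[\chi_k=1]\to1$, such that every smooth compactly supported $\Psi$ satisfies*
$$\sup_x\left|\mathcal K\big(\Psi(S)\chi_k\big)-(\mathcal K_\infty\Psi)(S)\,\chi_k\right|\to0 .$$
*For large $k$, both terms vanish unless $S$ is within distance one of the support of $\Psi$.*

*Proof of Theorem 6.2(b).* **Choice of constants.** Nothing in this step depends on the block sizes. Let $r_b=rb$, where $r^2=8(1+\|g\|_0^2)$. Chebyshev's inequality gives $P_0[|S|>r_b]\le1/(8b^2)$ for every $k$.

Let $K_b:\mathbf R^2\to[0,1]$ be smooth, equal to one for $|y|\le r_b$ and to zero for $|y|\ge2r_b$. Set
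$$K_{b,t}(y)=K_b(y-tv)\exp(ty_2-t^2v_2/2).$$
Differentiation gives
$$\partial_tK_{b,t}=\mathcal K_\infty K_{b,t}.\tag{6.2}$$

Put $\Theta=\alpha^{-1/2}+1+\sum_b2^{1-b}r_b$ and $B_0=0$. Define $\tau_b>0$ and $B_b$ recursively by
$$2^{-b}(\tau_b|v_1|-2r_b)=B_{b-1}+\Theta,\qquad B_b=B_{b-1}+2^{-b}(\tau_b|v_1|+2r_b+1).\tag{6.3}$$
Finally let
$$C_b=1+\sup K_{b,\tau_b}+\sup K_{b,-\tau_b},\qquad \eta_b=2^{-b-2}/C_{b+1}.$$

**One block.** Compute $S$ and $\chi=\chi_{k_b}$ from block $b$. Define the nonnegative functions
$$\kappa_b=K_b(S)\chi,\qquad m_b^\pm=K_{b,\pm\tau_b}(S)\chi,$$
$$\psi_b^+=\chi\int_0^{\tau_b}K_{b,t}(S)\,dt,\qquad \psi_b^-=\chi\int_{-\tau_b}^0K_{b,t}(S)\,dt .$$
By (6.2) and Lemma 6.3, we can choose $k_b^0$ so that for $k_b\ge k_b^0$,
$$\kappa_b\pm\mathcal K\psi_b^\pm=m_b^\pm+\epsilon_b^\pm,\qquad |\epsilon_b^\pm|\le\eta_b,\tag{6.4}$$
where $\epsilon_b^\pm$ vanishes unless $|N_b|\le\tau_b|v_1|+2r_b+1$. We also require $P_0[\chi\ne1]\le1/(8b^2)$.

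Since $\sum_b1/(4b^2)<1$, the event that every $\kappa_b$ equals one has positive probability under $P_0$. The same is then true under each $P_h$.

**Passing on the remainder.** Start with $U_0^+=U_0^-=1$ and $\Delta_0=0$. For $b\ge1$ define
$$\Delta_b=U_{b-1}^+\epsilon_b^+-U_{b-1}^-\epsilon_b^-,\qquad U_b^\pm=\max(\pm\Delta_b,0)+\eta_b\kappa_1\cdots\kappa_b .$$
These are functions of the first $b$ blocks, and $U_b^+-U_b^-=\Delta_b$. By induction, for $b\ge1$,
$$|\Delta_b|\le2\eta_b,\qquad 0\le U_b^\pm\le3\eta_b\le1,$$
and $U_b^\pm$ vanishes unless $|T_b|\le B_b$.

Put $\Pi_b=\prod_{i>b}\kappa_i$ and
$$D=\sum_{b\ge1}\left(U_{b-1}^+m_b^+-U_{b-1}^-m_b^-\right)\Pi_b .\tag{6.5}$$
For $b\ge2$, the $b$-th term is at most $3\eta_{b-1}C_b\le2^{1-b}$ in absolute value. So the series converges uniformly, and $D$ is bounded.

**The sign of $D$.** Where $U_{b-1}^+m_b^+\Pi_b>0$, the support conditions and (6.3) give
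$$T\le B_{b-1}-2^{-b}(\tau_b|v_1|-2r_b)+\sum_{i>b}2^{1-i}r_i<-\alpha^{-1/2}\le c .$$
In the same way, $T>c$ where $U_{b-1}^-m_b^-\Pi_b>0$. Thus $D\ge0$ where $\varphi=0$, and $D\le0$ where $\varphi=1$. It follows that $\varphi+\delta D$ is a test for small $\delta>0$.

**The gain in power.** By (6.4), the $b$-th term of (6.5) equals
$$\left(U_{b-1}^+\mathcal K\psi_b^++U_{b-1}^-\mathcal K\psi_b^-\right)\Pi_b+\Delta_{b-1}\Pi_{b-1}-\Delta_b\Pi_b .$$
The last two terms telescope, and $\Delta_b\to0$ uniformly. Independence of the blocks and (6.1) now give
$$E_hD=\sum_b\Big(k_b^{-1/2}\sum_{j\in I_b}W(h_j)\Big)\,E_h\left[\left(U_{b-1}^+\psi_b^++U_{b-1}^-\psi_b^-\right)\Pi_b\right].$$
Each expectation on the right is positive, since its integrand is nonnegative and is positive when every $\kappa_i$ equals one. The function $W$ vanishes at zero and is positive elsewhere. Hence $E_0D=0$, and $E_hD>0$ for every $h\ne0$. □

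## 7. Conclusion

In the Gaussian shift experiment, the rule for combining scores affects the amount of power as well as its allocation. Fixed Kolmogorov-Smirnov and Cramér-von Mises tests cannot be improved uniformly. When the number of directions grows, however, neither convexity nor optimality for a weighted average prevents the loss of almost all the data. Among sums of even convex functions of polynomial growth, only the sum of squares has full efficiency.

Several questions remain. We have not determined the worst exponents. The largest radius within which a convex test can be blind has exponent between $3/10$ and $1/3$. The smallest matching fraction has exponent between $-1/3$ and $-1/10$. We have not described all admissible tests in the limit experiment, and Theorem 6.2(b) is proved only for rapidly growing blocks. Finally, for non-Gaussian data with $k$ growing with the sample size, our results would have to be combined with a Gaussian approximation.

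## A. Appendix

We use three published results in addition to the classical theorem of Section 2.

**Hypercontractivity** (Nelson (1973)). Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $rI$. For nonnegative functions $a$ and $b$,
$$Ea(G)b(G')\le\|a(G)\|_{1+|r|}\,\|b(G')\|_{1+|r|}.$$
Its use for random Gibbs measures is familiar from Chatterjee (2014).

**Isoperimetry** (Borell (1975)). If a Borel set has standard Gaussian measure $\Phi(s)$, its $t$-neighborhood has measure at least $\Phi(s+t)$.

**Spherical free energy** (Baik and Lee (2016)). Let $M$ be a symmetric $d\times d$ matrix with independent centered normal entries, of variance $1/d$ above the diagonal and $2/d$ on it. Let $\theta$ be uniform on the unit sphere. For $\beta>1/2$ there is a constant $c_\beta$ such that
$$\frac{\log E_\theta\exp(\beta d\,\theta^{\mathsf T}M\theta)-c_\beta d}{(\beta-1/2)\,d^{1/3}}$$
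converges in law to the Tracy-Widom distribution for real symmetric matrices. We use only the continuity of the limiting distribution function.

**Proof of Lemma 4.3.** Let $\xi=|\xi|\theta$ be standard normal in $\mathbf R^d$. Then $E(\xi^{\mathsf T}y\xi/\sqrt d\mid\theta)=\sqrt d\,\theta^{\mathsf T}y\theta$. If $\lambda_i$ are the eigenvalues of $y$, Jensen's inequality gives
$$Ee^{\pm\sqrt d\,\theta^{\mathsf T}y\theta}\le\prod_i(1\mp2\lambda_i/\sqrt d)^{-1/2}\le e^{2|y|^2/d}.$$
The last step uses $\sum\lambda_i=0$, together with $-\frac12\log(1-2t)\le t+2t^2$ for $|t|\le1/4$.

The matrix of $\sqrt kA$ has independent standard normal entries, and $k\le\dim\mathcal M\le d^2$. It is therefore almost surely injective. Its norm is at most $Cd$ with probability tending to one, by the usual bound for Gaussian matrices.

For fixed unit vectors $h$ and $\theta$, the variable $\sqrt k\,\theta^{\mathsf T}(Ah)\theta$ is centered normal with variance at most one. Take a $1/2$-net of size at most $5^k$ for $h$, and a $1/4$-net of size at most $9^d$ for $\theta$. The supremum of the absolute value is at most four times its maximum over the nets. By a union bound, it is at most $C\sqrt{k+d}$ with probability tending to one. Since $d\le k$ for large $k$, (4.3) follows. □

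**Proof of Lemma 4.4.** Let $G$ be standard Gaussian in $\mathcal M$, let $\sigma^2\le2$, and fix $v$ in the support of $V$. Orthogonal conjugations and the change of sign act transitively on this support. They preserve $\Lambda$ and the law of $G$. So $Ep(v|\sigma G)$ does not depend on $v$. Since $E_Vp(V|y)=1$, it equals one.

Because $\Lambda\ge0$,
$$Ep(v|\sigma G)^2\le e^{2\sigma^2|v|^2}\le e^{4d}.$$
Hölder's inequality then gives $Ep(v|\sigma G)^{1+t}\le e^{4dt}$ for $0\le t\le1$.

Let $Z'$ be an independent copy of $Z$. Given both, $(AZ,AZ')=(\sigma G,\sigma'G')$, where $\sigma=|Z|/\sqrt k$ and $\sigma'=|Z'|/\sqrt k$. The standard vectors $G,G'$ have cross-covariance $rI$, with $r=\langle Z,Z'\rangle/(|Z||Z'|)$. When $\sigma^2,\sigma'^2\le2$, hypercontractivity yields
$$E_A\left[p(v|AZ)\,p(v|AZ')\right]\le e^{8d|r|}.$$
The variable $r$ is distributed as one coordinate of a uniform unit vector in $\mathbf R^k$. Hence $Ee^{tr}\le e^{t^2/(2k)}$, and $Ee^{8d|r|}\le2e^{32d^2/k}$. □

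**Proof of Lemma 4.5.** By (4.1), $d/\sqrt k=o(d^{1/3})$. We may therefore enlarge $\delta_k$ so that $d/\sqrt k=o(\delta_k)$. In particular, $\delta_k\to\infty$.

A standard Gaussian vector in $\mathcal M$ can be written as $G=\sqrt{d/2}\,(M-I\operatorname{tr}M/d)$, where $\operatorname{tr}M=O_P(1)$. Thus
$$\Lambda(G)=\max_\pm\log E_\theta\exp\left(\pm d\,\theta^{\mathsf T}M\theta/\sqrt2\right)+O_P(1).$$
The theorem of Baik and Lee, with $\beta=1/\sqrt2$, applies to each term of the maximum. Partition the line into intervals $Q_i$ of length $\delta_k$, and put $p_i=P[\Lambda(G)\in Q_i]$. A maximum lies in an interval only if one of its terms does, so $\max_ip_i\to0$.

Put $T^\circ(Z)=\Lambda(\sqrt kAZ/|Z|)$. Use $Z'$ and $r$ as in the preceding proof, and apply hypercontractivity to indicator functions. This gives
$$E_A\sum_iP_Z[T^\circ(Z)\in Q_i]^2\le P[|r|>1/3]+\sum_ip_i^{3/2}\to0 .$$
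So $\max_iP_Z[T^\circ(Z)\in Q_i]\to0$ in probability.

Finally, $|\Lambda(\sigma G)-\Lambda(G)|\le|\sigma-1|\sqrt d\,\|G\|_{\rm op}$. Under the joint law of $A$ and $Z$, it follows that
$$T(Z)-T^\circ(Z)=O_P(d/\sqrt k)=o_P(\delta_k).$$
Any interval of length $4\delta_k$ meets at most six of the $Q_i$, which completes the proof. □

**Proof of Lemma 5.2.** The function $u''$ is smooth, strictly positive and of polynomial growth. It is not constant, since Gaussian convolution is injective and $f$ is not a polynomial of degree at most two.

A convex function on the line that is bounded above by $C\log(2+|s|)$ is constant. Hence $\log u''$ is not convex. There are therefore $s$ and $t$ with $u''(s+t)^2>u''(2s)u''(2t)$. For some real $a$,
$$u''(2s)+2a\,u''(s+t)+a^2u''(2t)<0.\tag{A.1}$$

Define the $w_l$ and $s_l$ by expanding
$$W(y)=(e^{sy}+ae^{ty})^2(e^{\delta y}-2+e^{-\delta y})+\epsilon_0(\cosh y-1).$$
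The stated properties of $W$ are immediate. Moreover, $Ef(Z_1)g(Z_1)=\sum_lw_lu(s_l)$. This is $\delta^2$ times the left side of (A.1), plus $o(\delta^2)+O(\epsilon_0)$. Choose first $\delta$ and then $\epsilon_0$ small. □

**Proof of Lemma 5.3.** For $h\in H_k$, the variance of $k^{-1/2}\sum_j[q(Z_j+h_j)-q(Z_j)]$ is at most
$$Ck^{-1}|h|^2\exp\left(C(\log k)^{2/3}\right),$$
which tends to zero uniformly. The central limit theorem for $k^{-1/2}\sum q(Z_j)$ gives (a).

For (b), we may rescale $q$ so that $\|q\|_0=1$, because $u\ge0$. In the manner of Fan, Liao and Yao (2015), add two screening statistics. Reject when
$$S_k(q)>z,\quad\text{or}\quad|X|^2>k+k^{0.6},\quad\text{or}\quad\max_j|X_j|>2\sqrt{\log k}.$$
The size tends to $\alpha$. For $h\notin H_k$, the last two conditions give power tending uniformly to one at $\sqrt\rho\,h$. For $h\in H_k$, apply (a) to $f$ at $h$ and to $q$ at $\sqrt\rho\,h$, and use (5.2). □

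**Proof of Lemma 5.4.** Put $q_0(x)=e^{-1/2}\cosh x-1$, so that $Eq_0(Z_1+t)=\cosh t-1$. Choose $\epsilon>0$ with $J(\rho)+\epsilon\|q_0\|_0\le1$. Then choose $B$ so that $\epsilon(\cosh(\sqrt\rho s)-1)\ge u(s)$ for $|s|\ge B$.

For $0\le s\le B$, let
$$a_s(x)=s^{-2}\left(e^{-\rho s^2/2}\cosh(\sqrt\rho\,sx)-1\right),$$
with the limiting value at $s=0$. These functions depend continuously on $s$ in the norm $\|\cdot\|_0$. Their inner products are $(\cosh(\rho st)-1)/(st)^2\ge\rho^2/2$. By weak compactness, the functional
$$\Big\|\int a_s\,\lambda(ds)\Big\|_0^2-2\int s^{-2}u(s)\,\lambda(ds)$$
therefore attains its minimum over finite positive measures on $[0,B]$. Let $q_1=\int a_s\,\lambda(ds)$ at a minimizer.

Adding a small point mass to $\lambda$ shows that $Eq_1(Z_1+\sqrt\rho s)\ge u(s)$ for $|s|\le B$. Rescaling $\lambda$ shows that
$$\|q_1\|_0^2=\int s^{-2}u(s)\,\lambda(ds)\le J(\rho)\|q_1\|_0 .$$
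The inequality follows by approximating $\lambda$ with finitely supported measures on $(0,B]$. Also $Eq_1(Z_1+t)\ge0$ for all $t$. So $q=q_1+\epsilon q_0$ is tame and satisfies (5.2). □

**Proof of Proposition 6.1.** (a) Suppose that $\psi$ is at least as good as $\varphi$. Write $\psi-\varphi=D^+-D^-$ for the positive and negative parts. Then $D^+$ vanishes off the acceptance region, and $D^-$ vanishes on it. For all $h$,
$$E_0D^-e^{X(h)}\le E_0D^+e^{X(h)}.\tag{A.2}$$
Taking $h=ta_i$ gives $E_0D^-e^{t(X(a_i)-c_i)}\le1$ for all $t>0$. Hence $D^-=0$ on each set $\{X(a_i)>c_i\}$, and so almost surely. The size condition then forces $D^+=0$.

(b) Let $\varphi$ be admissible. Fix $x_2,x_3,\ldots$, and regard $\varphi$ as a test based on $x_1$. If its size is zero or one, leave it alone.

Otherwise, slide an acceptance interval $I$ along the line, keeping the size equal to that of $\varphi$. The moment $E_0X_11(X_1\notin I)$ moves continuously and strictly monotonically between the extreme values possible for a test of that size. So exactly one interval also matches the first moment of $\varphi$, and it depends measurably on $x_2,x_3,\ldots$.

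If $I$ is a half-line, the two tests coincide almost surely. If not, let $\ell$ be the affine function that agrees with $e^{h_1x}$ at the ends of $I$. Convexity gives
$$\big(1(x\notin I)-\varphi\big)\big(e^{h_1x}-\ell(x)\big)\ge0 .$$
Integration shows that the resulting nonrandomized test is at least as good as $\varphi$. It therefore equals $\varphi$.

Next choose a convex test $\varphi_k$ that is at least as good as $E_0(\varphi\mid X_1,\ldots,X_k)$ on $\mathbf R^k$. Any weak limit point of $\varphi_k$ in $L_2(P_0)$ is at least as good as $\varphi$. This holds first for finitely supported $h$, and then for all $h$ by continuity. Thus $\varphi_k\to\varphi$ weakly. Since $\varphi$ is an indicator,
$$E_0|\varphi_k-\varphi|=E_0(\varphi_k-\varphi)(1-2\varphi)\to0.\qquad\square$$

**Proof of Theorem 6.2(a).** Write $f(x)=a(x^2-1)+a'x$, with $a\ge0$. Then $T=\sum_j\mu_jf(X_j)$, with $\mu_j>0$ and $\sum\mu_j^2<\infty$. Suppose that some test is at least as good as $\varphi$, so that (A.2) holds.

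Fix $t>0$. In the first $b$ blocks draw independent $h_j\sim\mathcal N(ta'\mu_j,2ta\mu_j)$, and set the other coordinates to zero. Averaging (A.2) by Tonelli's theorem gives
$$E_0D^-e^{tT_b}\le E_0D^+e^{tT_b}\le e^{tc}E_0e^{-t(T-T_b)}.$$
Since $\log Ee^{-sf(Z_1)}=O(s^2)$ as $s\to0$, the last expectation has upper limit at most one as $b\to\infty$. Fatou's lemma gives $E_0D^-e^{t(T-c)}\le1$. Letting $t\to\infty$ yields $D^-=0$, and the size condition yields $D^+=0$. □

**Proof of Lemma 6.3.** Put $F=(f,g)$ and
$$a(y)=\sum_lw_lL_l(y)\left[F(y-s_l)-F(y)\right].$$
Since $EL_l(Z_1)F(Z_1-s_l)=EF(Z_1)=0$, we have $Ea(Z_1)=-v$. Choose $\lambda>0$ so that $L_l$, $F$, $a$ and their translates by the $s_l$ are all bounded by $Ce^{\lambda|y|}$.

Let $\chi:\mathbf R^3\to[0,1]$ be Lipschitz, equal to one on the unit ball and to zero outside the ball of radius two. Define
$$\chi_k(x)=\chi\left(k^{-3/4}\sum_j(a(x_j)+v),\ \frac{\sum_je^{4\lambda|x_j|}}{2kEe^{4\lambda|Z_1|}}\right).$$
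Under $P_0$ the argument tends to $(0,0,1/2)$ in probability, so $P_0[\chi_k=1]\to1$.

Both terms in the lemma vanish unless $\chi_k$ is nonzero at $x$ or at some $x-s_l\mathbf 1_j$. In that case,
$$\sum_je^{4\lambda|x_j|}\le Ck,\qquad \max_je^{\lambda|x_j|}\le Ck^{1/4}.\tag{A.3}$$

In the definition of $\mathcal K$, replace each $\chi_k(x-s_l\mathbf 1_j)$ by $\chi_k(x)$. By (A.3), the error is at most
$$Ck^{-1/2}\sum_je^{\lambda|x_j|}\left(k^{-3/4}e^{\lambda|x_j|}+k^{-1}e^{4\lambda|x_j|}\right)=O(k^{-1/4}).$$

Taylor's formula gives
$$\Psi\big(S(x-s_l\mathbf 1_j)\big)=\Psi(S)+k^{-1/2}\nabla\Psi(S)\cdot\left[F(x_j-s_l)-F(x_j)\right]+O\left(k^{-1}e^{2\lambda|x_j|}\right).$$
Sum over $j$ and $l$, and use $\sum_lw_lL_l=g$ and (A.3). We obtain
$$\mathcal K\big(\Psi(S)\chi_k\big)=\chi_k\Big[S_k(g)\Psi(S)+\nabla\Psi(S)\cdot k^{-1}\sum_ja(x_j)\Big]+O(k^{-1/4}).$$
Where $\chi_k\ne0$, we have $k^{-1}\sum_ja(x_j)=-v+O(k^{-1/4})$. This proves the uniform convergence.

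By (A.3), moving one coordinate by $s_l$ changes $S$ by $O(k^{-1/4})$. This proves the statement about supports. □

## References

[1] Andrews, D.W.K. and W. Ploberger (1994), "Optimal Tests When a Nuisance Parameter Is Present Only Under the Alternative," *Econometrica*, 62, 1383-1414.

[2] Baik, J., G. Ben Arous and S. Péché (2005), "Phase Transition of the Largest Eigenvalue for Nonnull Complex Sample Covariance Matrices," *Annals of Probability*, 33, 1643-1697.

[3] Baik, J. and J.O. Lee (2016), "Fluctuations of the Free Energy of the Spherical Sherrington-Kirkpatrick Model," *Journal of Statistical Physics*, 165, 185-224.

[4] Bickel, P.J., Y. Ritov and T.M. Stoker (1998), "Testing and the Method of Sieves," working paper.

[5] Bickel, P.J., Y. Ritov and T.M. Stoker (2006), "Tailor-Made Tests for Goodness of Fit to Semiparametric Hypotheses," *Annals of Statistics*, 34, 721-741.

[6] Bierens, H.J. and W. Ploberger (1997), "Asymptotic Theory of Integrated Conditional Moment Tests," *Econometrica*, 65, 1129-1151.

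[7] Birnbaum, A. (1955), "Characterizations of Complete Classes of Tests of Some Multiparametric Hypotheses, with Applications to Likelihood Ratio Tests," *Annals of Mathematical Statistics*, 26, 21-36.

[8] Borell, C. (1975), "The Brunn-Minkowski Inequality in Gauss Space," *Inventiones Mathematicae*, 30, 207-216.

[9] Chatterjee, S. (2014), *Superconcentration and Related Topics*, Springer, Cham.

[10] Eaton, M.L. (1970), "A Complete Class Theorem for Multidimensional One-Sided Alternatives," *Annals of Mathematical Statistics*, 41, 1884-1888.

[11] Fan, J., Y. Liao and J. Yao (2015), "Power Enhancement in High-Dimensional Cross-Sectional Tests," *Econometrica*, 83, 1497-1541.

[12] Ingster, Yu.I. and I.A. Suslina (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York.

[13] Janssen, A. (2000), "Global Power Functions of Goodness of Fit Tests," *Annals of Statistics*, 28, 239-253.

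[14] Kock, A.B. and D. Preinerstorfer (2019), "Power in High-Dimensional Testing Problems," *Econometrica*, 87, 1055-1069.

[15] Kock, A.B. and D. Preinerstorfer (2023), "Consistency of p-Norm Based Tests in High Dimensions: Characterization, Monotonicity, Domination," *Bernoulli*, 29, 2544-2573.

[16] Matthes, T.K. and D.R. Truax (1967), "Tests of Composite Hypotheses for the Multivariate Exponential Family," *Annals of Mathematical Statistics*, 38, 681-697.

[17] Nelson, E. (1973), "The Free Markoff Field," *Journal of Functional Analysis*, 12, 211-227.

[18] Pinelis, I. (2010), "Asymptotic Efficiency of p-Mean Tests for Means in High Dimensions," arXiv preprint.

[19] Stein, C. (1956), "The Admissibility of Hotelling's $T^2$-Test," *Annals of Mathematical Statistics*, 27, 616-623.
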